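# The Price of Robustness in Histogram Models with Log-Concave Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the expected cost of robustness for long-only portfolio problems with any compact convex feasible set and convex risk term, when the forecast returns are nonnegative and have a log-concave joint law. We compare an adversary who sees the forecasts and the portfolio and then depresses $\Gamma$ returns with one who must name $M$ assets in advance. The extra loss caused by the first is at most a fraction $\ln\Gamma/\ln M+o(1)$ of the expected maximum return. The error term vanishes as $M\to\infty$, uniformly in the number of assets and all other data. We find the corresponding fraction for every histogram of shortfalls and show that it is asymptotically attained. Related bounds hold for packing programs with uncertain rows.

## 1 Introduction

This paper gives an asymptotically sharp bound on the expected cost of protecting a portfolio against return shortfalls, for log-concave forecasts.

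The practical case for robust optimization rests on the observation that protection is usually cheap [BN00], [BS04]. In one of Bienstock's experiments with the histogram model [B07], the worst-case return rises from 0.234 to 0.847, while the nominal return only falls from 1 to 0.974. Section 3.1 of that paper treats the existence of solutions that are both robust and nearly optimal as folklore. Its Section 2.1 explains why this is surprising: the adversary can aim all shortfalls at the most attractive assets.

The folklore cannot hold for every input, since a few fixed assets may supply all of the return. We show that for log-concave forecasts this is the only obstruction.

#### 1.0.1 This paper

Consider a convex long-only problem whose forecast vector is nonnegative and log-concave, with any dependence among assets. Let $P$ be the expected loss caused by an adversary who acts last and depresses $\Gamma$ returns by a given percentage. Let $D(M)$ be the largest expected loss caused by depressing a fixed, announced set of $M$ returns by that percentage. Both are measured relative to the expected maximum return. We prove that

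$$D(\Gamma)\ \le\ P\ \le\ D(M)+\frac{\ln \Gamma}{\ln M}+O\left(\sqrt{\frac{\ln\ln M}{\ln M}}\right).$$

Thus robustness is asymptotically free for every fixed $\Gamma$ if and only if no fixed set of boundedly many assets is indispensable. The latter condition involves only nominal problems.

Theorem 2.2 gives the bound for general histograms, and improves it when there are position limits. Theorem 2.3 shows that its leading term is exact for every histogram.

Sections 1.1 and 1.2 review earlier work. Section 2.1 states the main results, and Sections 2.2–2.4 prove them. Section 3 treats uncertain packing constraints, long-short problems and discrete forecasts. The Appendix constructs the coupling on which the proofs rely.

### 1.1 The price of robustness

Ben-Tal and Nemirovski [BN00] and Bertsimas and Sim [BS04] prove probabilistic feasibility guarantees for robust solutions. Their evidence that the loss in objective value is small is computational. Monaci and Pferschy [MP13] analyze the worst-case loss for knapsack problems. Bienstock and Sisson [BS26] give algorithms that search for near-optimal solutions with less concentrated risk.

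Among average-case results, El Housni and Goyal [EG17] study a different quantity, the suboptimality of affine policies. The closest result is due to Gancarova and Todd [GT12]. They allow an arbitrary compact feasible set and a random objective, and compute the expected loss from a *random* perturbation of that objective. Our perturbation is chosen with knowledge of both the objective and the solution. We know of no earlier bound of the above kind for general convex sets.

### 1.2 Near-optimal solutions of random problems

Chatterjee [C14] uses resampling and hypercontractivity to show that many Gaussian optimization problems have several nearly orthogonal near-optimal solutions; see also [DEZ15]. We borrow that idea, together with the practice of setting aside influential coordinates [KKL88], [F98]. In finance, averaging the optimal portfolios of resampled forecasts is Michaud's heuristic [M98].

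To go beyond normal laws we use the diffusion associated with a moment measure [CK15]. Its curvature bound is due to Kolesnikov [Ko14], and its linear eigenfunctions are described by Klartag [Kl14]. These ingredients are known. Our contribution is the comparison of the two adversaries and the determination of the worst case.

## 2 Our work

We write $v$ for the vector of forecast returns (the $\bar\mu$ of [B07]) and state problems in maximization form.

**Assumption 2.1** *(a) The set $X\subseteq\mathbf R^n_+$ is nonempty, compact and convex, and $f:X\to\mathbf R$ is continuous and convex. (b) The random vector $v$ is nonnegative and its law is log-concave.*

Log-concave means that on the affine hull of its support the law has a density $e^{-V}$, with $V$ convex and possibly infinite. Examples include uniform laws on convex bodies, normal laws conditioned on the orthant, independent exponentials, and affine images of these. The mean-variance problem has $f(x)=\kappa x^TQx$.

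Put $m=\mathbf E v$ and $R=\mathbf E\max_{x\in X}v^Tx$, and assume $R>0$. Note that $m^Tx\le R$ on $X$. Let $k\ge1$ be any number such that

$$m_jx_j\le R/k\qquad\text{for all } x\in X\text{ and all } j. \tag{1}$$

The value $k=1$ is always admissible, and position limits allow larger values.

Whenever we select an optimizer as a function of $v$, we take the one of least norm. It is a Borel function, being a pointwise limit of continuous, quadratically regularized optimizers.

### 2.1 Histogram model

The model has parameters $0=\gamma_0<\gamma_1<\dots<\gamma_K\le1$ and integers $N_1,\dots,N_K\ge0$. The realized return of asset $j$ is $(1-\delta_j)v_j$, where the adversary chooses $\delta$ subject to:

- (H.1) $0\le\delta_j\le\gamma_K$ for all $j$.
- (H.2) For $1\le i\le K$, at most $N_i$ assets have $\gamma_{i-1}<\delta_j\le\gamma_i$.

Thus at most $\Gamma_i=N_{i+1}+\dots+N_K$ assets lose more than the fraction $\gamma_i$, with $\Gamma_K=0$. Define

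$$\mathrm{Nom}(v)=\max_{x\in X}\{v^Tx-f(x)\},\qquad \mathrm{Rob}(v)=\max_{x\in X}\inf_\delta\Big\{\sum_j(1-\delta_j)v_jx_j-f(x)\Big\}.$$

The *price of robustness* is

$$P=\mathbf E[\mathrm{Nom}(v)-\mathrm{Rob}(v)]/R.$$

Realized returns are nonnegative, so using the nominal solution in the robust problem shows that $0\le P\le1$.

For a fixed set $S$ of assets, let

$$\Psi(S)=\mathbf E\max_{x\in X}\Big\{v^Tx-\gamma_K\sum_{j\in S}v_jx_j-f(x)\Big\}.$$

The *static price* is $D(M)=\max_{|S|\le M}[\Psi(\emptyset)-\Psi(S)]/R$.

Given a real $M\ge e^3k$, we write

$$L=\ln\frac Mk,\qquad \epsilon=\sqrt{\frac{\ln L}{L}},\qquad \alpha_i=\frac1L\ln\frac{\max\{\Gamma_i,k\}}{k},\qquad \Theta=\min_{0\le i\le K}\{\gamma_i+(1-\gamma_i)\alpha_i\}.$$

**Theorem 2.2** *Under Assumption 2.1, for every $M\ge e^3k$,*

$$D(N_K)\ \le\ P\ \le\ D(M)+\min_{0\le i\le K}\Big\{\gamma_i+(1-\gamma_i)\big(\sqrt{\alpha_i}+5\epsilon\big)^2\Big\}.$$

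*In particular $P\le D(M)+\Theta+O(\epsilon)$, with an absolute implied constant.*

**Theorem 2.3** *For every histogram and all integers $k\ge1$ and $M\ge e^3k$, there is an instance satisfying Assumption 2.1 and (1) with $D(M)\le1/L$ and $P\ge\Theta-5/L$.*

So the supremum of $P-D(M)$ over all instances is $\Theta+o(1)$ as $M/k\to\infty$.

**Corollary 2.4** *There is an absolute constant $C$ such that, under Assumption 2.1, the model with one band and $N_1=\Gamma\ge1$ satisfies*

$$D(\Gamma)\le P\le D\big((\Gamma/\theta)^{C/\theta}\big)+\theta\qquad\text{for all }0<\theta\le 1/2.$$

*Hence, along any sequence of such instances, $P\to0$ for every fixed $\Gamma$ if and only if $D(M)\to0$ for every fixed $M$.*

*Proof.* Use Theorem 2.2 with $k=1$, $i=0$ and $L=(C/\theta)\ln(\Gamma/\theta)$. We have $(\sqrt{\alpha_0}+5\epsilon)^2\le(2\ln\Gamma+50\ln L)/L$ and $\ln L\le\ln C+2\ln(\Gamma/\theta)$. So the excess is at most $\theta$ when $C$ is large. ■

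**Corollary 2.5** *Under Assumption 2.1, suppose that $\Gamma_0\ge k$ and that the nominal solution $x^*$ satisfies $\mathbf E[v_jx_j^*(v)]\le R/B$ for all $j$. Then, as $B/k\to\infty$,*

$$P\le\frac{\ln(\Gamma_0/k)}{\ln(B/k)}+o(1).$$

*One may take $B=n$ if $X$, $f$ and the law of $v$ are invariant under a transitive group of permutations of the assets.*

*Proof.* Using $x^*$ in the definition of $\Psi(S)$ gives $D(M)\le M/B$. Apply Theorem 2.2 with $i=0$ and $M=B/\ln(B/k)$. In the symmetric case $x^*$ is equivariant, so the $n$ expectations are equal, and their sum is at most $R$. ■

#### 2.1.1 Comments on the model

(i) The model of [B07] also has minimum band counts and tier constraints, and assigns band endpoints differently. Our upper bound uses only (H.1) and the counts $\Gamma_i$. It therefore applies to that model when its idiosyncratic error budget $\Omega$ is zero.

(ii) The difference $\mathrm{Nom}(v)-\mathrm{Rob}(v)$ is the nominal suboptimality of the robust portfolio plus its worst-case shortfall. Both terms are nonnegative. By Markov's inequality, both are at most $\sqrt P\,R$ with probability at least $1-\sqrt P$. If risk is imposed as a constraint, so that $f=0$, then $R$ is the expected nominal optimum.

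(iii) Neither log-concavity nor convexity can simply be dropped. Take $f=0$ and let the adversary erase one return. If $X$ is the simplex and the $v_j$ are independent Bernoulli variables with mean $1/n$, then $P\ge1/e$. If $X$ is the set of unit vectors and the $v_j$ are independent standard exponentials, then $P=1$. In both cases $D(M)\le M/n$.

(iv) The term $\epsilon$ decays slowly. The theorem identifies a scaling law, and is not a numerical estimate for problems with a few thousand assets.

### 2.2 General methodology

We will optimize against a perturbed copy $w$ of the forecasts. The copy must preserve most of the return. It must also be random enough that an adversary who knows $v$ cannot predict which assets are bought. Norms below are $L^p$ norms under the law of $v$.

**Theorem 2.6** *For every log-concave law on $\mathbf R^n$, with mean $m$, and every $0<\rho<1$, there is a pair $(v,w)$ of vectors, each with this law, such that*

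- *(C.1) $\mathbf E[v\mid w]=\rho w+(1-\rho)m$;*
- *(C.2) $\mathbf E[g(v)h(w)]\le\|g\|_{1+a}\|h\|_{1+b}$ for all Borel $g,h\ge0$ and all $a,b>0$ with $ab\ge\rho$.*

The proof is in the Appendix. In the rest of this subsection $L\ge3$, $\epsilon=\sqrt{\ln L/L}$ and $0\le\alpha<1$.

**Definition 2.7** *A pair $(v,w)$ with equal marginals is $(\alpha,L)$-mixing if there are $\sigma,\tau\in(0,1)$ with $(1-\alpha)\sigma-\tau\ge4\epsilon^2$ such that*

$$\mathbf E[g(v)h(w)]\le\|g\|_{1/\sigma}\,\|h\|_{1/(1-\tau)}\qquad\text{for all Borel } g,h\ge0 .$$

**Lemma 2.8** *Suppose $\rho=1-(\sqrt\alpha+4\epsilon)^2$ is positive. Then a pair with equal marginals that satisfies (C.2) is $(\alpha,L)$-mixing.*

*Proof.* Let $\lambda=1-\alpha$ and $s=\sqrt{\rho\lambda}$, so that $\rho<s<1$. Put

$$\tau=\frac{s-\rho}{1-\rho},\qquad\sigma=\frac\tau s .$$

Then $1-\tau=(1-s)/(1-\rho)$ and $1-\sigma=\rho(1-\tau)/s$. Hence $\sigma,\tau\in(0,1)$, and the numbers $a=(1-\sigma)/\sigma$ and $b=\tau/(1-\tau)$ satisfy $ab=\rho$. So (C.2) gives the required inequality. Moreover,

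$$\lambda\sigma-\tau=\frac{(s-\rho)(\lambda-s)}{s(1-\rho)}=\frac{(\sqrt\lambda-\sqrt\rho)^2}{1-\rho}.$$

This is at least $4\epsilon^2$, because

$$\sqrt\lambda-\sqrt\rho\ \ge\ \frac{\lambda-\rho}{2}=4\epsilon\sqrt\alpha+8\epsilon^2\ \ge\ 2\epsilon\sqrt{1-\rho}.\qquad■$$

In the next lemma, $g$ will be the attack on one asset and $h$ the position in it. The two barely overlap if either is rare.

**Lemma 2.9** *Let $(v,w)$ be $(\alpha,L)$-mixing. Let $\xi\ge0$ be a function with $\|\xi\|_L\le L$, and let $g,h$ take values in $[0,1]$. If $\mathbf Eg\le e^{-(1-\alpha)L}$ or $\mathbf Eh\le e^{-L}$, then*

$$\mathbf E[\xi(v)g(v)h(w)]\le L^{-2}\big(e^{-\alpha L}\,\mathbf Eg+\mathbf Eh\big).$$

*Proof.* Put $\sigma'=\sigma-1/L$. Since $\sigma-\tau\ge4\epsilon^2>1/L$, we have $\tau<\sigma'<1$. By Hölder's inequality,

$$\|\xi g\|_{1/\sigma}\le\|\xi\|_L\|g\|_{1/\sigma'}\le L(\mathbf Eg)^{\sigma'}.$$

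Also $\|h\|_{1/(1-\tau)}\le(\mathbf Eh)^{1-\tau}$. Write $\hat g=e^{(1-\alpha)L}\mathbf Eg$ and $\hat h=e^L\mathbf Eh$. Then

$$\mathbf E[\xi(v) g(v)h(w)]\le L\,e^{-(1-\alpha)\sigma'L-(1-\tau)L}\,\hat g^{\sigma'}\hat h^{1-\tau}\le eL^{-3}e^{-L}\,\hat g^{\sigma'}\hat h^{1-\tau}.$$

If $\hat g\le1$ then $\hat g^{\sigma'}\le\hat g^\tau$. If $\hat h\le1$ then $\hat h^{1-\tau}\le\hat h^{1-\sigma'}$. In either case $\hat g^{\sigma'}\hat h^{1-\tau}\le\hat g+\hat h$. Since $e\le L$, the result follows. ■

A coordinate of a log-concave vector is log-concave. For $r\ge1$, the $r$-th moment of a nonnegative log-concave variable is at most that of the exponential variable with the same mean [BMP63]. Assumption 2.1(b) therefore gives

$$\|v_j\|_L\le L\,m_j\qquad\text{for all } j. \tag{2}$$

Assets with $m_j=0$ have $v_j=0$ almost surely, and we omit them from sums of returns.

### 2.3 Applying the methodology to the histogram model

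The next lemma does not use log-concavity.

**Lemma 2.10** *Let Assumption 2.1(a) hold, and let $v\ge0$ satisfy (2). Fix $i$ with $\alpha_i<1$. If some $(\alpha_i,L)$-mixing pair $(v,w)$ satisfies (C.1) with $0<\rho<1$, then*

$$P\le D(M)+\gamma_i+(1-\gamma_i)(1-\rho+2L^{-2}).$$

*Proof.* Write $\alpha=\alpha_i$ and $\Gamma=\max\{\Gamma_i,k\}=ke^{\alpha L}$. Let $Z=\{z\in[0,1]^n:\sum_jz_j\le\Gamma\}$.

**Step 1: the adversary moves first.** Every admissible $\delta$ satisfies $\delta_j\le\gamma_i+(\gamma_K-\gamma_i)z_j$ for some $z\in Z$, namely the indicator of $\{j:\delta_j>\gamma_i\}$. Apply the minimax theorem on $X\times Z$. It gives $z(v)\in Z$ such that, for *all* $x\in X$,

$$\mathrm{Rob}(v)\ \ge\ \sum_j\big(1-\gamma_i-(\gamma_K-\gamma_i)z_j(v)\big)v_jx_j-f(x). \tag{3}$$

**Step 2: the fixed set.** Let $S=\{j:\mathbf Ez_j(v)>\Gamma/M\}$. Since $\sum_j\mathbf Ez_j\le\Gamma$, we have $|S|\le M$. Put $c_j=1-\gamma_K$ for $j\in S$ and $c_j=1$ otherwise. Let $x(w)$ maximize $\sum_jc_jw_jx_j-f(x)$ over $X$, and let

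$$R^*=\mathbf E\sum_jc_jw_jx_j(w).$$

Then $0\le R^*\le R$ and $\mathbf Ef(x(w))=R^*-\Psi(S)$.

**Step 3: the return is preserved.** For $j\in S$, the coefficient of $v_jx_j$ in (3) is at least $1-\gamma_K\ge(1-\gamma_i)c_j$. For $j\notin S$ it is at least $(1-\gamma_i)(1-z_j(v))$. Also, (C.1) and $m\ge0$ give $\mathbf E\sum_jc_jv_jx_j(w)\ge\rho R^*$. Substituting $x=x(w)$ in (3) and taking expectations, we obtain

$$\mathbf E\,\mathrm{Rob}(v)\ \ge\ \Psi(S)-\big(1-(1-\gamma_i)\rho\big)R^*-(1-\gamma_i)\Lambda, \tag{4}$$

where $\Lambda=\sum_{j\notin S}\mathbf E[v_jz_j(v)x_j(w)]$.

**Step 4: the attack misses.** Let $h_j(w)=km_jx_j(w)/R$. By (1), $0\le h_j\le1$. Since $m^Tx\le R$ on $X$, we have $\sum_j\mathbf Eh_j\le k$. For $j\notin S$ we have $\mathbf Ez_j\le\Gamma/M=e^{-(1-\alpha)L}$. Lemma 2.9 with $\xi=v_j/m_j$ now gives

$$\Lambda\le\frac{R}{kL^2}\sum_{j\notin S}\big(e^{-\alpha L}\mathbf Ez_j+\mathbf Eh_j\big)\le\frac{R}{kL^2}\big(e^{-\alpha L}\Gamma+k\big)=\frac{2R}{L^2}.$$

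Insert this in (4), together with $R^*\le R$ and $\Psi(S)\ge\mathbf E\,\mathrm{Nom}(v)-D(M)R$. ■

*Proof of Theorem 2.2.* The adversary may always apply the shortfall $\gamma_K$ to a fixed set of at most $N_K$ assets. This gives the lower bound.

For the upper bound, fix $i$ and let $\rho=1-(\sqrt{\alpha_i}+4\epsilon)^2$. If $\rho\le0$, the bound for this $i$ is at least 1 and there is nothing to prove. Otherwise Theorem 2.6, Lemma 2.8 and (2) allow us to apply Lemma 2.10. Since $2L^{-2}\le\epsilon^2$,

$$1-\rho+2L^{-2}\le(\sqrt{\alpha_i}+5\epsilon)^2 .$$

For the last assertion, note that the term $i=K$ in $\Theta$ is at most 1. So the minimum defining $\Theta$ is attained at an index with $\alpha_i\le1$. ■

### 2.4 A worst-case instance

Let $v_1,\dots,v_n$ be independent exponentials with mean 1, and let $v_{(1)}\ge\dots\ge v_{(n)}$ be their ordered values. Since $\mathbf Ev_{(t)}=\sum_{r=t}^n1/r$, the expected average of the $k\le n$ largest values is

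$$R_n=1+\sum_{r=k+1}^n\frac1r\ \ge\ \ln\frac nk .$$

Let $W=\max_t\,(v_{(t)}-\ln(n/t))^+$. For $u\ge2$, a union bound gives

$$\Pr(W>u)\le\sum_{t=1}^n\binom nt\Big(\frac{te^{-u}}n\Big)^t\le\sum_{t\ge1}e^{(1-u)t}\le2e^{1-u}.$$

Consequently

$$v_{(t)}\le\ln\frac n{\max\{t,k\}}+\ln^+\frac kt+W,\qquad\sum_t\ln^+\frac kt\le k,\qquad\mathbf EW\le3. \tag{5}$$

*Proof of Theorem 2.3.* Take these forecasts with $n=2M$, $f=0$ and

$$X=\Big\{x:\ \sum_jx_j=1,\ \ 0\le x_j\le1/k\Big\}.$$

Then $R=R_{2M}\ge L$, so (1) holds. Any set $S$ with $|S|\le M$ leaves $M$ assets untouched. Hence $\Psi(S)\ge R_M\ge R-\ln2$, and $D(M)\le1/L$.

Let the adversary give shortfall $\gamma_i$ to the assets of rank $t$ with $\Gamma_i<t\le\Gamma_{i-1}$, where $\Gamma_{-1}=\infty$. This is admissible. We have $(1-\gamma_i)(1-\alpha_i)\le1-\Theta$ for every $i$. So by (5) the realized return at rank $t$ is at most

$$(1-\Theta)L+\ln2+\ln^+(k/t)+W.$$

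Averaging with the weights of any $x\in X$ and taking expectations gives $\mathbf E\,\mathrm{Rob}(v)\le(1-\Theta)L+5$. Since $R\ge L$, we conclude that $P\ge\Theta-5/L$. ■

## 3 Other models

### 3.1 Uncertain constraints

Consider the packing set $X=\{x\in[0,1]^n:Ax\le b\}$, with $A\ge0$ and $b>0$. As in [BS04], up to $\Gamma$ entries of each row may increase, entry $a_{ij}$ by at most $\hat a_{ij}\ge0$. Let $X^{\rm rob}$ be the set of points of $X$ that remain feasible under all such changes.

In this subsection $k>0$ is any number with $\hat a_{ij}\le b_i/k$ for all $i,j$. For example, $k=1$ is admissible if $\hat a_{ij}\le a_{ij}\le b_i$.

**Theorem 3.1** *Let $v\ge0$ be log-concave, let $x^*(v)$ maximize $v^Tx$ over $X$, and let $R=\mathbf E\,v^Tx^*(v)>0$. Let $\Gamma\ge k$ and $L\ge3$, and put $\epsilon=\sqrt{\ln L/L}$ and $\alpha=\ln(\Gamma/k)/L$. Let $D$ be the fraction of $R$ contributed by the variables with $\mathbf Ex_j^*>e^{-L}$. Then, for any number of rows,*

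$$\mathbf E\max_{x\in X^{\rm rob}}v^Tx\ \ge\ \big(1-D-(\sqrt\alpha+6\epsilon)^2\big)R .$$

*Proof.* Let $\alpha'=\alpha+\epsilon^2$, so that $\sqrt{\alpha'}\le\sqrt\alpha+\epsilon$. Put $u=e^{-\alpha'L}=k/(\Gamma L)$ and $\rho=1-(\sqrt{\alpha'}+4\epsilon)^2$. The claim is trivial if $\rho\le0$. Otherwise take the pair of Theorem 2.6, which is $(\alpha',L)$-mixing.

Obtain $x(\cdot)$ from $x^*(\cdot)$ by setting to zero the variables counted in $D$. Define

$$\tilde x(v)=\mathbf E[x(w)\mid v]\in X,\qquad \hat x_j=(1-1/L)\min\{\tilde x_j,u\}.$$

The worst-case load of $\hat x$ in row $i$ is at most $(1-1/L)(b_i+\Gamma ub_i/k)\le b_i$. So $\hat x\in X^{\rm rob}$.

Let $g_j$ be the indicator of $\tilde x_j>u$. Markov's inequality gives $u\,\mathbf Eg_j\le\mathbf Ex_j$, and $\mathbf Ex_j\le e^{-L}$ by construction. By (2) and Lemma 2.9,

$$\mathbf E[v_jg_j\tilde x_j]=\mathbf E[v_jg_j(v)x_j(w)]\le2L^{-2}m_j\mathbf Ex_j\le(1-\rho)m_j\mathbf Ex_j .$$

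By (C.1), $\mathbf E[v_j\tilde x_j]=\rho\,\mathbf E[w_jx_j(w)]+(1-\rho)m_j\mathbf Ex_j$. Subtracting, we get $\mathbf E[v_j\min\{\tilde x_j,u\}]\ge\rho\,\mathbf E[w_jx_j(w)]$. Hence

$$\mathbf E\,v^T\hat x\ge(1-1/L)\rho(1-D)R.$$

Finally, $1-\rho+1/L\le(\sqrt{\alpha'}+5\epsilon)^2\le(\sqrt\alpha+6\epsilon)^2$. ■

The leading term is exact for integer $k$ and $\alpha\le1/2$. Take the exponential forecasts of Section 2.4, the single row $\sum_jx_j\le k$, deviations $\hat a_j=1$, and $L=\ln(n/k)$. Then $D=0$ and $R\ge kL$. Let a robust solution put weight $s_1$ on the $\Gamma$ best items and $s_2$ on the rest, so that $2s_1+s_2\le k$. By (5) its value is at most

$$Ls_1+(1-\alpha)Ls_2+k+kW\le k\big((1-\alpha)L+1+W\big).$$

The expected loss is therefore at least $(\alpha-4/L)R$.

### 3.2 Absolute deviations and normal forecasts

We now drop the sign restrictions on $X$ and $v$. The adversary may move $\Gamma$ coefficients, coefficient $j$ by at most a fixed amount $s_j\ge0$. Redefine

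$$\mathrm{Rob}(v)=\max_{x\in X}\Big\{v^Tx-f(x)-\max_{|T|\le\Gamma}\sum_{j\in T}s_j|x_j|\Big\},\qquad \Psi(S)=\mathbf E\max_{x\in X}\Big\{v^Tx-f(x)-\sum_{j\in S}s_j|x_j|\Big\}.$$

Let $G>0$ and $k\ge1$ be such that $\sum_js_j|x_j|\le G$ and $s_j|x_j|\le G/k$ on $X$. Let $R_0=\mathbf E\max_{x\in X}(v-m)^Tx$, which depends only on the fluctuation of the forecasts.

**Theorem 3.2** *Let $X\subseteq\mathbf R^n$ be nonempty, compact and convex, $f$ continuous and convex, and $v$ log-concave. Let $\Gamma\ge k$ and $L=\ln(M/k)\ge3$, and put $\epsilon=\sqrt{\ln L/L}$ and $\alpha=\ln(\Gamma/k)/L$. If $\rho=1-(\sqrt\alpha+4\epsilon)^2>0$, then*

$$\mathbf E\,\mathrm{Rob}(v)\ \ge\ \min_{|S|\le M}\Psi(S)-(1-\rho)R_0-2G/L^2 .$$

*If $v$ is normal, with any mean and covariance, then $1-\rho$ can be replaced by $1-\sqrt\rho$.*

*Proof.* The function $v^Tx-f(x)-\sum_jz_js_j|x_j|$ is concave in $x$ and affine in $z$. So we can define $z(v)$ and $S$ as in Lemma 2.10. Take the pair of Theorem 2.6, and let $x(w)$ attain the maximum in $\Psi(S)$ for the forecast $w$. Using $x(w)$ against $z(v)$ gives

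$$\mathbf E\,\mathrm{Rob}(v)\ge\Psi(S)-\mathbf E[(w-v)^Tx(w)]-\sum_{j\notin S}\mathbf E\big[z_j(v)s_j|x_j(w)|\big].$$

By (C.1), the first subtracted term equals $(1-\rho)\mathbf E[(w-m)^Tx(w)]\le(1-\rho)R_0$. Lemma 2.9, with $\xi=1$ and $h_j=ks_j|x_j|/G$, bounds the second by $2G/L^2$.

In the normal case use instead $v=m+\sqrt\rho\,(w-m)+\sqrt{1-\rho}\,(w'-m)$, where $w'$ is an independent copy of $w$. This pair satisfies (C.2) by Nelson's hypercontractive inequality [N73]. It satisfies (C.1) with $\sqrt\rho$ in place of $\rho$. ■

### 3.3 Forecasts drawn from histograms

For independent forecasts, log-concavity can be replaced by a lower bound on the probabilities of a discrete law. This allows multimodal data.

**Theorem 3.3** *For all $p,\eta\in(0,1)$ there is $L_0$ with the following property. In the model of Section 2.1, replace Assumption 2.1(b) by the requirement that the $v_j$ are independent and nonnegative, and that each takes finitely many values, all with probability at least $p$. Then $P\le D(M)+\Theta+\eta$ whenever $L\ge L_0$.*

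*Proof.* Let $i$ attain $\Theta$ and let $\lambda=1-\alpha_i$. We may assume $\lambda>\eta$, since otherwise $\Theta+\eta\ge1$. Put $\rho=\lambda-\eta/2$. Obtain $v$ from $w$ by keeping each coordinate with probability $\rho$ and otherwise redrawing it, independently. The pair is exchangeable and satisfies (C.1). Write $Th(v)=\mathbf E[h(w)\mid v]$.

We claim that for some $0<\beta\le\eta/8$, depending only on $p$ and $\eta$,

$$\|Th\|_{1+\beta}\le\|h\|_{1+b}\quad\text{for all }h\ge0,\qquad\text{where } b=(\lambda-\eta/4)\beta. \tag{6}$$

Limits of this type go back to [AG76]. Since $b\le\beta$, inequality (6) passes to products by Minkowski's inequality. So we consider one coordinate and assume $\mathbf Eh=1$. Then $0\le h\le1/p$ and $Th=\rho h+1-\rho$. Let

$$\phi_\beta(u)=u^{1+\beta}-1-(1+\beta)(u-1),\qquad\phi(u)=u\ln u-u+1 .$$

As $\beta\to0$, we have $\phi_\beta=(1+o(1))\beta\phi$ uniformly on $[0,1/p]$. On $[1/2,1/p]$ this follows by comparing second derivatives, since both functions and their first derivatives vanish at 1. On $[0,1/2]$ it holds because $\phi_\beta/\beta\to\phi$ uniformly and $\phi$ is bounded away from zero.

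Put $H=\mathbf E\phi(h)\le\ln(1/p)$. Convexity gives $\mathbf E(Th)^{1+\beta}\le1+\rho\,\mathbf E\phi_\beta(h)$, while $\mathbf Eh^{1+b}=1+\mathbf E\phi_b(h)$. Therefore

$$\ln\|Th\|_{1+\beta}\le(1+o(1))\rho\beta H,\qquad\ln\|h\|_{1+b}\ge(1-o(1))bH .$$

Since $b/(\rho\beta)\ge1+\eta/4$, this proves (6).

Let $\sigma=\beta/(1+\beta)$ and $\tau=b/(1+b)$. Then $\lambda\sigma-\tau\ge\beta(\eta/4-\beta)\ge\beta\eta/8$. By (6) and Hölder's inequality, the pair is $(\alpha_i,L)$-mixing once $4\epsilon^2\le\beta\eta/8$. Also $v_j\le m_j/p$, so (2) holds for $L\ge1/p$. Lemma 2.10 gives the result once $2L^{-2}\le\eta/2$. ■

## 4 Conclusion

For convex long-only problems with nonnegative log-concave forecasts, the adversary's freedom to target attractive assets costs at most $\Theta+o(1)$ beyond the static price. Selecting the best $k$ of many independent exponential returns is asymptotically the worst instance. Side constraints, convex risk terms and dependence among the forecasts cannot increase the leading term. We have not determined the exact order of the error term.

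## A Appendix

### A.1 Proof of Theorem 2.6

We use two published results.

**Fact A.1** *Let $\pi=e^{-V}dy$ be a probability measure on $\mathbf R^n$ with mean zero and identity covariance. Suppose $V$ is smooth and $cI\preceq\nabla^2V\preceq c^{-1}I$ for some $c>0$. Then there is a smooth $\psi$ with $cI\preceq\nabla^2\psi\preceq c^{-1}I$ such that $\nu=e^{-\psi}dy$ is a probability measure and $\nabla\psi$ maps $\nu$ to $\pi$.*

Existence is proved in [CK15], and the Hessian bounds are in [FM22, Proposition 4.4]. Smoothness follows from interior regularity for the Monge–Ampère equation.

**Fact A.2** ([BE85]; [BGL14, Sections 3.2, 5.2, 5.7]) *Consider a complete connected Riemannian manifold with a probability measure $\nu$ of smooth positive density. Let $\mathcal G(u,u')$ be the inner product of the gradients of $u$ and $u'$, and let $\mathcal L$ be the weighted Laplacian. Then $\mathcal L$ is essentially self-adjoint on $C_c^\infty$ and generates a Markov semigroup $P_t$ that is reversible for $\nu$. Suppose that $\kappa>0$ and*

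$$\tfrac12\mathcal L\,\mathcal G(u,u)-\mathcal G(u,\mathcal Lu)\ge\kappa\,\mathcal G(u,u)\qquad\text{for all smooth }u. \tag{7}$$

*Then $\|P_tu\|_q\le\|u\|_r$ whenever $q,r>1$ and $q-1\le e^{2\kappa t}(r-1)$.*

**Step 1: the diffusion.** Suppose first that the given law $\pi$ is as in Fact A.1. Give $\mathbf R^n$ the measure $\nu$ and the metric $\nabla^2\psi$, which is complete by the Hessian bounds.

Subscripts now denote derivatives, and repeated indices are summed. We write $(\psi^{ij})=(\nabla^2\psi)^{-1}$ and evaluate derivatives of $V$ at $\nabla\psi$. The change of variables formula and its derivative are

$$\ln\det\nabla^2\psi=V(\nabla\psi)-\psi,\qquad\psi^{ij}\psi_{ija}=V_j\psi_{ja}-\psi_a . \tag{8}$$

We have $\mathcal G(u,u')=\psi^{ij}u_iu'_j$, and (8) gives

$$\mathcal Lu=e^\psi\,\partial_i\big(e^{-\psi}\psi^{ij}u_j\big)=\psi^{ij}u_{ij}-V_ju_j,\qquad\mathcal L\psi_a=-\psi_a .$$

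Since $\psi_a\in L^2(\nu)$, essential self-adjointness places $\psi_a$ in the domain of the generator. Hence $P_t\psi_a=e^{-t}\psi_a$.

**Step 2: curvature.** We verify Kolesnikov's bound, which is (7) with $\kappa=1/2$. A linear change of coordinates preserves the form of (8) and the convexity of $V$. So we may assume that $\nabla^2\psi=I$ at the point considered. There,

$$(\mathcal Lu)_b=\mathcal L(u_b)-\psi_{ijb}u_{ij}-V_{jb}u_j. \tag{9}$$

Let $B_{ab}=\psi_{ija}\psi_{ijb}$. Taking $u=\psi_a$ in (9) gives $\mathcal L\psi_{ab}=B_{ab}+V_{ab}-I_{ab}$. Differentiating the inverse matrix twice then gives

$$\mathcal L\psi^{ab}=2B_{ab}-\mathcal L\psi_{ab}=B_{ab}-V_{ab}+I_{ab}.$$

Let $F_{ij}=\psi_{ijb}u_b$, so that $B_{ab}u_au_b=|F|^2$ in the Frobenius norm. By the product rule,

$$\tfrac12\mathcal L\,\mathcal G(u,u)=\tfrac12\big(|F|^2-V_{ab}u_au_b+|\nabla u|^2\big)+u_b\mathcal L(u_b)+|\nabla^2u|^2-2\langle F,\nabla^2u\rangle .$$

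Subtract $u_b(\mathcal Lu)_b$ using (9). The left side of (7) becomes

$$\big|\nabla^2u-\tfrac12F\big|^2+\tfrac14|F|^2+\tfrac12V_{ab}u_au_b+\tfrac12|\nabla u|^2\ \ge\ \tfrac12\,\mathcal G(u,u).$$

**Step 3: the pair.** Let $(Y_t)$ be the stationary diffusion and let $t=\ln(1/\rho)$. Put $w=\nabla\psi(Y_0)$ and $v=\nabla\psi(Y_t)$. Both have law $\pi$, and Step 1 gives (C.1).

If $ab\ge\rho$ then $1/b\le e^ta$. Hölder's inequality and Fact A.2 give

$$\mathbf E[g(v)h(w)]\le\|P_t(g\circ\nabla\psi)\|_{L^{1+1/b}(\nu)}\,\|h\|_{1+b}\le\|g\|_{1+a}\|h\|_{1+b},$$

which is (C.2). Both properties are preserved by invertible affine maps. So the theorem holds for every law $e^{-V}dy$ with $V$ smooth and $\nabla^2V$ bounded above and below by positive multiples of $I$.

**Step 4: approximation.** Let $\pi$ be any log-concave law. For $0<r<1$, convolve $\pi$ with the normal law $N(0,r^2I)$. The result has a smooth positive log-concave density, and its potential has Hessian at most $r^{-2}I$. Multiply this density by $e^{-r|y|^2/2}$ and normalize, obtaining $\pi_r$. Its potential has Hessian between $rI$ and $(r+r^{-2})I$, so Step 3 gives a pair $(v^r,w^r)$ for $\pi_r$.

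As $r\to0$, the laws $\pi_r$ converge weakly to $\pi$ and have bounded second moments. Thus their means $m^r$ tend to $m$, and the pairs are tight and uniformly integrable. Let $(v,w)$ be a subsequential weak limit.

For bounded continuous $h$, the identity

$$\mathbf E\big[(v^r-\rho w^r-(1-\rho)m^r)\,h(w^r)\big]=0$$

passes to the limit, which gives (C.1). Inequality (C.2) passes to the limit for bounded continuous $g,h\ge0$. It extends to all Borel $g,h\ge0$ by approximation in $L^{1+a}(\pi)$ and $L^{1+b}(\pi)$ and Fatou's lemma. ■
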